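# Minimax Rates for Estimating a Tumor Growth Function with Interval-Censored Onset and Separated Screening Times

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A tumor growth function must often be estimated when onset is known only to lie between two screenings. Cheng, Zhang & Lu proposed a nonparametric least-squares estimator, showed consistency in a prediction metric, and left its rate open. We assume separated screening times with intensity bounded above and below, measurement times with bounded intensity, an onset density bounded below, a bounded monotone growth function and subexponential tumor sizes. We prove that their estimator then converges at rate $n^{-1/3}$. Suppose also that the unknown onset distribution has smoothness $s\in(1/2,3/2]$ and has mass on both sides of the screening window. Then a new split-sample estimator attains the faster rate $n^{-(2s+1)/(4s+4)}$, which is $n^{-3/8}$ for square-integrable densities and $n^{-2/5}$ for densities of bounded variation. Under a further positivity condition on the screening design, all these rates are minimax optimal, with no logarithmic gap. Under that condition and for $s=3/2$, the minimax $L_1$ rate for the growth function itself, on a range of times determined by the design, is $n^{-1/5}$.

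*Some key words:* interval censoring; minimax rate; monotone regression; sample splitting; tumor growth.

## 1. INTRODUCTION

Planning a screening program requires some knowledge of how quickly tumors grow. The basic quantity is the growth function $G_0$, the mean tumor size at a given time after onset. Screening does not reveal the onset time, however. It gives the last negative examination, the first positive one and a measured size. The age of the measured tumor is therefore unknown, and its distribution depends on the unknown onset distribution $F_0$.

Most methods for this situation have a finite-dimensional target. Albert & Shih (2003) modeled onset and growth jointly. Gómez et al. (2003) studied linear regression on an interval-censored covariate, and Toloba et al. (2026) treated generalized linear models. Chu et al. (2019, 2020) obtained asymptotically normal estimators of parameters of longitudinal models anchored at an interval-censored event.

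Cheng et al. (2013) assumed only that $G_0$ is bounded and nondecreasing. They substituted the nonparametric maximum likelihood estimator (NPMLE) of $F_0$ into a least-squares criterion. Their main theorem is that the resulting nonparametric least-squares estimator (NPLSE) is consistent in a prediction metric $d$; see also Cheng (2012) and Zhang et al. (2016). From simulations they suspected convergence slower than $n^{-1/3}$, which is the isotonic regression rate available when onset is observed (Zhang, 2002). We know of no published rate or minimax bound for their problem.

In this paper we determine the minimax rates, for separated and continuously distributed screening times and subexponential sizes. The NPLSE has risk $O(n^{-1/3})$ in $d$. If $F_0$ has smoothness $s\in(1/2,3/2]$ and mass on both sides of the screening window, a modified estimator has risk of order

$$r_n=r_n(s)=n^{-(2s+1)/(4s+4)} .$$

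Under a positivity condition on the design, neither bound can be improved uniformly over its class, even when $F_0$ is known. Under the same condition, no estimator is uniformly faster than $n^{-1/5}$ in $L_1$ distance, and ours attains this rate on a design-dependent range when $s=3/2$. In our setting the suspicion of Cheng et al. (2013) is thus false for $d$ and true, in the minimax sense, for the curve itself.

Several tools are borrowed. The analysis of the NPMLE follows van de Geer (1993, 2000). Fitting undersmoothed nuisance estimators on separate subsamples is the double cross-fitting idea of Newey & Robins (2018). Lemma 3 adapts Maurey's sampling argument (Pisier, 1981), whose use for entropy bounds is developed by Carl (1985) and, across scales for smooth dictionaries, by Siegel & Xu (2024). The lower bounds use Assouad's method (Tsybakov, 2009) and the Golay–Rudin–Shapiro sequences (Rudin, 1959). The pair of rates $n^{-2/5}$ and $n^{-1/5}$ is familiar from estimating a convex function and its derivative (Groeneboom et al., 2001).

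Section 2 describes the model and the two estimators. Section 3 gives the conditions and the theorems, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. TWO NONPARAMETRIC LEAST-SQUARES METHODS

### 2·1. *The model and the NPLSE*

Rescale the screening window to $[0,1]$. A subject's schedule consists of a random number $M\ge1$ of screening times $0\le C_1<\dots<C_M\le1$ and measurement times $O_j\in[C_j,\tau]$, $2\le j\le M$. The schedule is independent of the onset time $T\sim F_0$. Put $C_0=-\infty$, $C_{M+1}=\infty$ and $O_1=O_{M+1}=0$.

Let $(L,R]=(C_{j-1},C_j]$ be the interval containing $T$, and let $O=O_j$. Let $I$ indicate that both $L$ and $R$ are finite. If $I=1$, a size $Y$ is recorded whose mean, given $T$ and the schedule, is $G_0(O-T)$. If $I=0$, we set $Y=0$, and the subject serves only to estimate $F_0$. The data are $n$ independent copies of $D=(L,R,O,Y)$. The common case $O=R$ is allowed.

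Let $\mathcal G$ be the class of right-continuous nondecreasing functions from $[0,\tau]$ to $[0,\nu_0]$. We identify $G\in\mathcal G$ with the measure $dG$, which has an atom $G(0)$ at zero. With $S_u=\min\{\max(O-u,L),R\}$, Fubini's theorem gives

$$A_FG:=I\,\frac{\int_{(L,R]}G(O-t)\,dF(t)}{F(R)-F(L)}=\int a_u^F\,dG(u),\qquad a_u^F=I\,\frac{F(S_u)-F(L)}{F(R)-F(L)}. \tag{1}$$

Write $A=A_{F_0}$, so that $E(Y\mid L,R,O)=AG_0$. Let $P$ and $\mathbb P_n$ be the true and empirical laws of $D$. The NPMLE $\hat F$ is a discrete distribution function maximizing $\mathbb P_n\log\{F(R)-F(L)\}$, and the NPLSE of Cheng et al. (2013) is

$$\hat G_n\in\arg\min_{G\in\mathcal G}\ \mathbb P_n(Y-A_{\hat F}G)^2 .$$

### 2·2. *A split-sample estimator*

The criterion above contains the square of the first-stage error, which obstructs a proof of any rate beyond $n^{-1/3}$. We replace that square by a product of two independent errors. Let $\xi_0$ be the lower bound on interval probabilities given in Section 3. Split the sample into three parts whose sizes differ by at most one, with empirical laws $\mathbb P_n^{(i)}$.

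1. Divide $[0,1]$ into $m$ equal bins. Let $\mathcal L_m$ be the $2m$-dimensional space of functions that are linear on each bin. Let $\rho=\log$ on $[\xi_0,1]$, continued beyond each endpoint by its second-order Taylor polynomial. With $F(-\infty)=0$ and $F(\infty)=1$, solve the concave problems
$$\tilde F_i\in\arg\max_{F\in\mathcal L_m}\mathbb P_n^{(i)}\rho\{F(R)-F(L)\}\qquad(i=1,2).$$
Monotonicity is not imposed.

2. Let $\Phi(y,z)$ be the point of $[-1,2]$ nearest to $y/\max(z,\xi_0/2)$. Put
$$\tilde a_{iu}=I\,\Phi\{\tilde F_i(S_u)-\tilde F_i(L),\ \tilde F_i(R)-\tilde F_i(L)\},\qquad \tilde A_iG=\int\tilde a_{iu}\,dG(u).$$

3. Let $\mathcal G_n$ consist of those $G\in\mathcal G$ with $dG$ supported on $U=\{j\tau/n:0\le j\le n\}$. Define
$$CS(G)=\mathbb P_n^{(3)}\{(Y-\tilde A_1G)(Y-\tilde A_2G)\}. \tag{2}$$
Let $\tilde G_n$ be any point of $\mathcal G_n$ at which the derivative of $CS$ toward every other point of $\mathcal G_n$ is nonnegative.

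The quadratic function (2) need not be convex, but any local minimizer qualifies as $\tilde G_n$. The law of the schedule is not used.

## 3. RATES OF CONVERGENCE AND THEIR OPTIMALITY

Let $\|\cdot\|$ be the $L_2(P)$ norm and define

$$d(G_1,G_2)=\|A(G_1-G_2)\| .$$

Up to the factor $P(I=1)^{1/2}$, this is the pseudometric of Cheng et al. (2013) for the measured subjects. Our basic conditions are as follows.

*Condition 1.* Consecutive screening times differ by more than $\mu_0\in(0,1)$.

*Condition 2.* On $[0,1]$, $F_0$ has a density $f\ge\kappa_0>0$. We set $f=0$ outside $[0,1]$.

*Condition 3.* The growth function $G_0$ belongs to $\mathcal G$.

*Condition 4.* (a) The measure $E\sum_{j=1}^M\delta_{C_j}$ has a density between $1/\lambda_0$ and $\lambda_0$ on $[0,1]$, and $E\sum_{j=2}^M\delta_{O_j}$ has a density at most $\lambda_0$. (b) Given $T$ and the schedule, $\exp(|Y|/\sigma_0)$ has mean at most 3.

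Without loss of generality $\kappa_0\le1/4$ and $\sigma_0\ge\nu_0$. Put $\xi_0=\kappa_0\mu_0$.

*Remark 1.* Conditions 1–3 correspond to the three conditions of Cheng et al. (2013), and Condition 4 is additional. Their proof invokes uniform consistency of $\hat F$, which itself requires an assumption on the screening times. Without one, consistency of the NPLSE can fail. For example, screen everyone at $0$, $1/3$ and $1$, with $T$ uniform on $(0,1]$, $O=R$ and $G_0(t)=t$. If $\hat F$ jumps only at screening times, then $A_{\hat F}G=G(0)$. Hence $\hat G_n\ge\hat G_n(0)\to EY=5/18$, whereas $AG_0=1/6$ on the first interval. We allow left- and right-censored subjects for a related reason: if every censoring interval lay in the window and had length above $\mu_0$, no screening could occur in $(0,\mu_0]$.

Below, $K$ and $c$ are positive constants depending only on $\tau$ and the constants in the conditions assumed. The upper bounds are therefore uniform over the models satisfying those conditions.

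**THEOREM 1.** *Under Conditions 1–4, the NPLSE satisfies*
$$E\,d(\hat G_n,G_0)\le Kn^{-1/3}.$$

Faster rates depend on the regularity of $F_0$, indexed by $s\in[1/2,3/2]$.

*Condition 5.* We have $F_0(0)\ge\kappa_0$ and $F_0(1)\le1-\kappa_0$. For some $B_0\ge1$ and all $0<h\le1$,

$$\int_{\mathbb R}\Big(\int_t^{t+h}f\Big)^2dt\le B_0^2h^{2s}\quad\text{if }s\le1,$$

$$f\le B_0\quad\text{and}\quad\int_{\mathbb R}\{f(t+h)-f(t)\}^2dt\le B_0^2h^{2s-2}\quad\text{if }s>1 .$$

The smoothness inequality is automatic for $s=1/2$, where $r_n=n^{-1/3}$. It holds with $s=1$ if $f$ is square integrable, and with $s=3/2$ if $f$ has bounded variation. No smoothness is asked of $G_0$ or of the law of the schedule.

**THEOREM 2.** *Let Conditions 1–5 hold with $1/2<s\le3/2$, and let*
$$r_n^{-1/s}\le m\le n^{1/(s+1)}/(\log n)^2, \tag{3}$$
*a range that contains integers for all large $n$. Then*
$$E\,d(\tilde G_n,G_0)\le Kn^{-(2s+1)/(4s+4)} .$$
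*The single choice $m=\lceil n^{3/8}\rceil$ gives this bound for every $s\in[1,3/2]$.*

For the lower bounds, and to recover $G_0$ itself, the time from the last negative screening to the measurement must vary. Let $Q=E\sum_{j=1}^{M+1}\delta_{(C_{j-1},C_j,O_j)}$.

*Condition 6.* There are $w_1<w_2$, $\eta_0>0$ and a probability law $\Lambda$ for $(r,o)$, with $o$ uniform on an interval, such that the restriction of $Q$ to $\{I=1\}$ is at least
$$\eta_0\,1\{w_1\le o-l\le w_2\}\,dl\,\Lambda(dr,do).$$

*Remark 2.* Suppose $O=R$, $M=2$, $\mu_0<1/2$ and $(C_1,C_2)$ is uniform on $\{(x,y)\in[0,1]^2:y-x>\mu_0\}$. Then Conditions 1, 4(a) and 6 hold for any $\mu_0\le w_1<w_2<1$. Some restriction of the range is necessary: if $O=R$ and $f$ is constant on the window, $AG$ depends on the values of $G$ on $[0,\mu_0]$ only through their integral.

**THEOREM 3.** *Fix a law of the schedule satisfying Conditions 1, 4(a) and 6. Let $Y$ take only the values $0$ and $\nu_0$, so that Condition 4(b) holds, and let $1/2\le s\le3/2$. For every large $n$ there is an $F_0$ satisfying Conditions 2 and 5 such that*
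$$\inf_{\check G}\ \sup_{G_0\in\mathcal G}E\,d(\check G,G_0)\ge c\,n^{-(2s+1)/(4s+4)} .$$
*The infimum is over all estimators, including those that use $F_0$ and the law of the schedule. For $s=3/2$ the bound holds for every $F_0$ satisfying Conditions 2 and 5.*

Thus, under Condition 6, the NPLSE is rate optimal over the class in Theorem 1, and $\tilde G_n$ is rate optimal over each class in Theorem 2. The last assertion shows that smoothness of $F_0$ beyond $s=3/2$ brings no further gain.

Finally, let $d_1(G_1,G_2)=\int_{w_1}^{w_2}|G_1-G_2|$.

**THEOREM 4.** *Under Conditions 1–4 and 6,*
$$d_1(G_1,G_2)\le K\,d(G_1,G_2)^{1/2}\qquad(G_1,G_2\in\mathcal G). \tag{4}$$
*Hence $E\,d_1(\hat G_n,G_0)\le Kn^{-1/6}$. If the assumptions of Theorem 2 also hold, then $E\,d_1(\tilde G_n,G_0)\le Kr_n^{1/2}$, which is $Kn^{-1/5}$ for $s=3/2$. Conversely, in the setting of Theorem 3, for every $F_0$ satisfying Conditions 2 and 5 with $s=3/2$ and all large $n$,*
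$$\inf_{\check G}\ \sup_{G_0\in\mathcal G}E\,d_1(\check G,G_0)\ge c\,n^{-1/5}.$$

## 4. DISCUSSION

Under our conditions the difficulty of the problem in the metric $d$ is governed by the regularity of the onset distribution, and not knowing that distribution costs nothing in rate. Averaging over the onset time smooths the growth function. This is why prediction can be faster than in isotonic regression while recovery of the curve is slower.

The results have limits. For $s<3/2$ the least favorable $F_0$ in Theorem 3 changes with $n$, so optimality refers to the whole class. We have not decided whether the original NPLSE attains the faster rates when $F_0$ is smooth, and our $d_1$ bounds match only at $s=3/2$. Schedules with arbitrarily short gaps, such as the Poisson screening simulated by Cheng et al. (2013), are not covered. The estimator $\tilde G_n$ uses the constant $\xi_0$, the range (3) is asymptotic, and we report no numerical study.

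## APPENDIX: PROOFS

### A·1. *Preliminaries*

Since $d\le\nu_0$ on $\mathcal G$, we may assume that $n$ is large. Expectations of suprema are outer expectations where necessary. Write $X=(L,R,O)$, $\varepsilon=Y-AG_0$, $a_u=a_u^{F_0}$, $p_F=F(R)-F(L)$ and $p_0=p_{F_0}$. Then $X$ has law $p_0\,dQ$, $\int p_F\,dQ=1$ for every $F$, and $E(\varepsilon\mid X)=0$. Also $p_0\ge\xi_0$ when $I=1$.

Let $\|\cdot\|_2$ be the Lebesgue $L_2[0,1]$ norm. For $\phi$ on $[0,1]$, put $\Delta\phi=\phi(R)-\phi(L)$ with $\phi(\pm\infty)=0$. Each $\phi(C_j)$ is a sum of at most $M\le1+1/\mu_0$ consecutive increments of $\phi$, and all $M+1$ increments sum to zero. Condition 4(a) therefore gives

$$\int\Delta\phi\,dQ=0,\qquad c\|\phi\|_2^2\le\int(\Delta\phi)^2dQ\le K\|\phi\|_2^2 . \tag{A1}$$

Since $p_0\le1$ and $S_u\in\{L,R,O-u\}$, it also gives, uniformly in $u$,

$$\|I\phi(L)\|+\|I\phi(R)\|+\|I\phi(S_u)\|\le K\|\phi\|_2 . \tag{A2}$$

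Let $W$ stand for either $1$ or $\varepsilon$. If $g$ is a function of $X$ with $|g|\le b$, Bernstein's inequality and Condition 4(b) give, with probability at least $1-2e^{-x}$,

$$|(\mathbb P_n-P)(Wg)|\le K\{\|g\|(x/n)^{1/2}+bx/n\}. \tag{A3}$$

Call a uniformly bounded class $\mathcal H$ of functions of $X$ *small* if $\log N_{[\,]}\{\epsilon,\mathcal H,L_2(P)\}\le K/\epsilon$ for $0<\epsilon\le1$. A Lipschitz function of a fixed number of small classes is small. Uniformly bounded monotone functions on the line have bracketing entropy at most $K/\epsilon$ in $L_2$ of any probability measure (van der Vaart & Wellner, 1996, Theorem 2.7.5).

**LEMMA 1.** *If $\mathcal H$ is small, there is a random variable $V\ge0$ with $EV\le Kn^{-1/3}$ such that $|(\mathbb P_n-P)(Wg)|\le V(\|g\|+n^{-1/3})$ for all $g\in\mathcal H$.*

*Proof.* We use Lemma 3.4.3 of van der Vaart & Wellner (1996). It concerns a class whose members $\psi$ have Bernstein norm $\{2P(e^{|\psi|}-1-|\psi|)\}^{1/2}\le\delta$. It bounds $E\sup|(\mathbb P_n-P)\psi|$ by a constant times $n^{-1/2}J_\delta+n^{-1}\delta^{-2}J_\delta^2$, where $J_\delta=\int_0^\delta\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$ is computed in that norm.

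By Condition 4(b), for a small constant $c$ the Bernstein norm of $cWg$ is at most $K\|g\|$. A bracket $[g^-,g^+]$ for $g$ gives one of width $|W|(g^+-g^-)$ for $Wg$. Hence, for $n^{-1/3}\le\delta\le K$,
$$E\sup_{g\in\mathcal H,\ \|g\|\le\delta}|(\mathbb P_n-P)(Wg)|\le K\{(\delta/n)^{1/2}+(n\delta)^{-1}\}\le K(\delta/n)^{1/2}.$$
Let $V$ be the supremum of $|(\mathbb P_n-P)(Wg)|/(\|g\|+n^{-1/3})$. Summing over the shells with $\delta=2^jn^{-1/3}$ gives $EV\le Kn^{-1/3}\sum_{j\ge0}2^{-j/2}$. ∎

### A·2. *Proof of Theorem 1*

*Step 1: the NPMLE.* Let $g_F=(p_F-p_0)/(p_F+p_0)$ and $H_F^2=\int(p_F-p_0)^2/(p_F+p_0)\,dQ$, with $0/0=0$. Then $Pg_F=-H_F^2/2$ and $\|g_F\|\le H_F$.

The class $\{g_F\}$ is small. On $\{I=1\}$, $g_F$ is Lipschitz in $F(R)-F(L)$, and (A2) applies. On $\{I=0\}$, write $g_F=\chi(p_F^{1/2}/p_0^{1/2})$, where $\chi(z)=(z^2-1)/(z^2+1)$ is increasing and Lipschitz on $[0,\infty)$. There $p_F^{1/2}$ is $F(R)^{1/2}$ or $\{1-F(L)\}^{1/2}$. Because $X$ has law $p_0\,dQ$, $\epsilon$-brackets in $L_2[0,1]$ for these monotone functions give $K\epsilon$-brackets for $g_F$.

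Comparing the likelihoods of $\hat F$ and $(\hat F+F_0)/2$ gives $0\le\mathbb P_n\log(1+g_{\hat F})\le\mathbb P_ng_{\hat F}$. By Lemma 1, $H_{\hat F}^2/2\le V(H_{\hat F}+n^{-1/3})$, so $H_{\hat F}\le K(V+n^{-1/3})$. Since $p_F+p_0\le2$, (A1) yields

$$E\|\hat F-F_0\|_2\le Kn^{-1/3}. \tag{A4}$$

*Step 2: the fitted functions.* Let $\mathcal F_1$ be the set of distribution functions with $\|F-F_0\|_2\le\delta_0$, for a small constant $\delta_0$. For $F\in\mathcal F_1$ and $I=1$, monotonicity gives
$$p_F\ge\frac3{\mu_0}\int_L^{L+\mu_0/3}\{F(t+2\mu_0/3)-F(t)\}\,dt\ge\frac{2\xi_0}3-2\Big(\frac3{\mu_0}\Big)^{1/2}\delta_0\ge\frac{\xi_0}2 .$$
By (1), (A2) and Minkowski's inequality,

$$\sup_{G\in\mathcal G}\|A_FG-AG\|\le K\|F-F_0\|_2\qquad(F\in\mathcal F_1). \tag{A5}$$

We claim that $\mathcal H=\{A_FG-AG_0:F\in\mathcal F_1,\ G\in\mathcal G\}$ is small. On $\{I=1\}$, $A_FG$ is a Lipschitz function of $F(L)$, $F(R)$, $G(\tau)$ and $\int F(S_u)\,dG(u)$. Only the last needs attention.

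Cover the functions $F$ on $[0,1]$ by $e^{K/\epsilon}$ brackets $[F^-,F^+]$ of $L_2[0,1]$ size $\epsilon$. Their ends can be taken nondecreasing, right-continuous and $[0,1]$-valued. For one such bracket, let $\omega_X^\pm$ be the image of $dF^\pm$ on $(L,R]$ under $t\mapsto O-t$, plus an atom $F^\pm(L)$ at $\tau$. These measures have mass at most one, and $\int F^\pm(S_u)\,dG(u)=\int G\,d\omega_X^\pm$.

Now cover $\mathcal G$ by $e^{K/\epsilon}$ brackets $[G^-,G^+]$ of size $\epsilon$ in $L_2$ of the measure $E\{I(\omega_X^-+\omega_X^+)\}$. For $F$ and $G$ in these brackets,
$$\int G^-d\omega_X^-\le\int F(S_u)\,dG(u)\le\int G^+d\omega_X^+ .$$
The width of this bracket is
$$\int(G^+-G)\,d\omega_X^++\int(F^+-F^-)(S_u)\,dG(u)+\int(G-G^-)\,d\omega_X^- .$$
By Jensen's inequality and (A2), it has norm at most $K\epsilon$ on $\{I=1\}$. This proves the claim.

*Step 3: least squares.* Suppose $\hat F\in\mathcal F_1$. Put $\hat g=A_{\hat F}\hat G_n-AG_0$ and $g_0=A_{\hat F}G_0-AG_0$. By the definition of $\hat G_n$,
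$$\mathbb P_n(\hat g^2-2\varepsilon\hat g)\le\mathbb P_n(g_0^2-2\varepsilon g_0).$$
Apply Lemma 1 to $\mathcal H$ with $W=\varepsilon$ and to $\{g^2:g\in\mathcal H\}$ with $W=1$. This gives
$$\|\hat g\|^2\le\|g_0\|^2+V'(\|\hat g\|+\|g_0\|+n^{-1/3}),\qquad EV'\le Kn^{-1/3}.$$
Hence $\|\hat g\|\le K(\|g_0\|+V'+n^{-1/3})$, and (A5) gives
$$d(\hat G_n,G_0)\le K(\|\hat F-F_0\|_2+V'+n^{-1/3}).$$
By (A4), the right side has mean at most $Kn^{-1/3}$, and the event $\hat F\notin\mathcal F_1$ has probability at most $Kn^{-1/3}$. ∎

### A·3. *Proof of Theorem 2*

Condition 5 ensures $p_0\ge\xi_0$ for all subjects. Put $t_n=(\log n/n)^{1/2}$ and $\zeta_n=m^{1/2}t_n$. Since $n^{1/(s+1)}=n^2r_n^4$ and $nr_n^3\le1$, (3) implies, for large $n$,

$$m^{-s}\le r_n,\qquad t_n\le r_n,\qquad\zeta_n^2\le r_n,\qquad\zeta_nt_n\le r_n^2,\qquad mr_n^2\le1 . \tag{A6}$$

"With high probability" will mean with probability at least $1-K/n$.

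On $\mathcal L_m$ define $\mathcal J(\phi,\psi)=P(\Delta\phi\,\Delta\psi/p_0^2)$. By (A1), $c\|\phi\|_2^2\le\mathcal J(\phi,\phi)\le K\|\phi\|_2^2$. Define $Z_i\in\mathcal L_m$ by
$$\mathcal J(Z_i,\phi)=\mathbb P_n^{(i)}(\Delta\phi/p_0)\qquad(\phi\in\mathcal L_m;\ i=1,2).$$
The right side has mean zero, again by (A1).

**LEMMA 2.** (a) *Let $\ell$ be a nonrandom linear functional on $\mathcal L_m$ with $|\ell(\phi)|\le b\|\phi\|_2$, and let $0<x\le Kn/m$. Then $|\ell(Z_i)|\le Kb(x/n)^{1/2}$ with probability at least $1-2e^{-x}$.*

(b) *With high probability, $\|Z_i\|_\infty\le K\zeta_n$ and $\|\tilde F_i-F_0-Z_i\|_2\le Kr_n$.*

*Proof.* Drop the index $i$. Every $\phi\in\mathcal L_m$ satisfies $\|\phi\|_\infty\le2m^{1/2}\|\phi\|_2$. Represent $\ell$ as $\mathcal J(\cdot,\phi)$ with $\|\phi\|_2\le Kb$. Then $\ell(Z)=(\mathbb P_n-P)(\Delta\phi/p_0)$, and (A3) gives (a). Applying (a) with $x=2\log n$ to the $2m$ one-sided values at the ends of the bins gives the bound on $\|Z\|_\infty$.

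Let $\mathcal J_n$ be the empirical version of $\mathcal J$. In an orthonormal basis it is an average of independent positive semidefinite matrices of norm at most $Km$, whose mean has norm at most $K$. Their squares therefore have mean of norm at most $Km$. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4): for independent centered symmetric $k\times k$ matrices $M_j$ with $\|M_j\|_{\rm op}\le b$ and $\|\sum EM_j^2\|_{\rm op}\le v$,
$$\Pr\Big(\big\|\sum M_j\big\|_{\rm op}\ge t\Big)\le2k\exp\{-t^2/(2v+2bt/3)\}.$$
It gives $\|\mathcal J_n-\mathcal J\|_{\rm op}\le K\zeta_n$ with high probability. Since $\zeta_n\to0$, on this event

$$c\|\phi\|_2^2\le\mathbb P_n(\Delta\phi)^2\le K\|\phi\|_2^2\qquad(\phi\in\mathcal L_m). \tag{A7}$$

Let $F_m\in\mathcal L_m$ interpolate $F_0$ at the ends of the bins, and put $\beta=F_m-F_0$. Then $\|\beta\|_2\le Km^{-s}$. For $s\le1$ this follows from $|\beta(t)|\le\int_{t-1/m}^{t+1/m}f$. For $s>1$, with $\bar f$ the binwise average of $f$,
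$$\|\beta\|_2^2\le m^{-2}\|f-\bar f\|_2^2\le m^{-1}\int_0^{1/m}\!\!\int\{f(t+z)-f(t)\}^2dt\,dz\le B_0^2m^{-2s}.$$
As $|\beta|\le1$, (A3) and (A6) give $\mathbb P_n(\Delta\beta)^2\le Kr_n^2$ with high probability.

The function $\rho''$ is bounded, Lipschitz and at most $-1$. Consequently
$$|\rho'(p_0+\Delta Z+\Delta\beta)-1/p_0+\Delta Z/p_0^2|\le K\{|\Delta\beta|+(\Delta Z)^2\}.$$
Take $\phi=\tilde F-F_m-Z$. The score equation is $\mathbb P_n\{\rho'(p_0+\Delta Z+\Delta\beta+\Delta\phi)\Delta\phi\}=0$. Together with $\rho''\le-1$ and the definition of $Z$, it gives
$$\begin{aligned}\mathbb P_n(\Delta\phi)^2&\le\mathbb P_n\{\rho'(p_0+\Delta Z+\Delta\beta)\Delta\phi\}\\&\le(\mathcal J-\mathcal J_n)(Z,\phi)+K\,\mathbb P_n[\{|\Delta\beta|+(\Delta Z)^2\}|\Delta\phi|]\le K(\zeta_n^2+r_n)\|\phi\|_2 .\end{aligned}$$
By (A6) and (A7), $\|\phi\|_2\le Kr_n$. Finally, $\tilde F-F_0-Z=\phi+\beta$. ∎

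We next bound the error of linear interpolation in $u$. Let $u=v+\lambda h\in[v,v+h]\subset[0,\tau]$ and $e=a_u-(1-\lambda)a_v-\lambda a_{v+h}$. Let $\pi$ be the probability that $I=1$ and at least one of $O-L$ and $O-R$ lies in $(v,v+h)$. For $1/2\le s\le3/2$,

$$\|e\|^2\le K(h^{2s}+h^2\pi),\qquad\|e\|_\infty\le Kh^{\min(s,1)-1/2}. \tag{A8}$$

As $|e|\le1$, it suffices to prove this for $h\le1/2$. Since $a_u$ is monotone in $u$, we have $|e|\le I\xi_0^{-1}\int_{O-v-h}^{O-v}f$. For $s\le1$ the first bound follows from Conditions 4(a) and 5, and the second from
$$h\Big(\int_t^{t+h}f\Big)^2\le\int_{t-h}^t\Big(\int_z^{z+2h}f\Big)^2dz\le Kh^{2s}.$$
For $s>1$ we have $|e|\le Kh$, which gives the second bound and the term $h^2\pi$. Off the event defining $\pi$, either $e=0$ or $S_{u'}=O-u'$ for all $u'\in[v,v+h]$. In the latter case
$$|e|\le I\xi_0^{-1}h\int_0^1|f(O-v-\lambda hz)-f(O-v-hz)|\,dz,$$
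and this has norm at most $Kh^s$. This proves (A8).

Write $g_G=A(G-G_0)$, so that $\|g_G\|=d(G,G_0)$.

**LEMMA 3.** *There is a nonrandom finite set $\mathcal N$ of functions of $X$, bounded by $K$ and with $\log|\mathcal N|\le Knr_n^2$, with the following property. For each $G\in\mathcal G_n$ there is a random element $g^*$ of $\mathcal N$ such that $E^*g^*=g_G$ pointwise and $E^*\|g^*\|\le\|g_G\|+Kr_n$.*

*Proof.* Choose integers $j_0<j_1$ with $2^{j_0}\asymp nr_n^2=n^{1/(2s+2)}$ and $2^{j_1}\asymp n$. For $0\le j<j_1$, let $U_j$ consist of the points $i\tau2^{-j}$, $0\le i\le2^j$, together with the lower quantiles of orders $i2^{-j}$, $0<i<2^j$, of $O-L$ and of $O-R$ given $I=1$. These sets are nested. Consecutive points of $U_j$ satisfy $h\le\tau2^{-j}$ and $\pi\le2^{1-j}$ in (A8).

Let $a_u^j$ be the linear interpolant of $u\mapsto a_u$ on $U_j$. Put $a_u^{-1}=0$, $a_u^{j_1}=a_u$ and $U_{j_1}=U$. Define
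$$\mathcal E_j=\{0\}\cup\{\nu_0(a_v^j-a_v^{j-1}):v\in U_j\}\qquad(0\le j\le j_1).$$
Then $|\mathcal E_j|\le K2^j$. By (A8) and $s\le3/2$, the members of $\mathcal E_j$ have norm at most $K2^{-js}$. Their supremum norms decay geometrically in $j$, because $s>1/2$. Moreover,
$$AG=\sum_{j=0}^{j_1}\int(a_u^j-a_u^{j-1})\,dG(u),$$
and the $j$th term lies in the convex hull of $\mathcal E_j$. For $j<j_1$ this holds because the integrand is linear between points of $U_j$. For $j=j_1$ it holds because $dG$ is supported on $U$.

Independently for each $j$, replace the $j$th term by the average of $N_j$ independent draws from $\mathcal E_j$ having that term as their mean, where
$$N_j=2^{j_0+4(j_0-j)}\quad(j\le j_0),\qquad N_j=\lceil2^{j_0-(j-j_0)/2}\rceil\quad(j>j_0).$$
Let $g^*$ be the resulting sum minus $AG_0$. Let $\mathcal N$ be the set of all functions obtainable in this way from any draws. Its members are bounded by $K$, $E^*g^*=g_G$, and
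$$E^*\|g^*-g_G\|^2\le K\sum_j2^{-2js}/N_j\le K2^{-j_0(2s+1)}\le Kr_n^2 .$$
Level $j$ has at most $\binom{N_j+|\mathcal E_j|}{N_j}$ possible averages. The logarithm of this number is at most $K2^j(1+j_0-j)$ for $j\le j_0$, and at most $KN_j(j-j_0)$ for $j>j_0$. Summing gives $\log|\mathcal N|\le K(2^{j_0}+j_1^2)\le Knr_n^2$. ∎

We now prove the theorem, writing $\mathbb P_n$ for $\mathbb P_n^{(3)}$.

*Step 1: linearization.* Put $b_{iu}=\tilde a_{iu}-a_u$, which is bounded by 2, and define
$$\dot a_u\phi=I\{\phi(S_u)-\phi(L)-a_u\Delta\phi\}/p_0,\qquad q_{iu}=b_{iu}-\dot a_uZ_i .$$
By (A2), $\|\dot a_u\phi\|\le K\|\phi\|_2$. The function $\Phi$ is globally Lipschitz, and it equals $y/z$ on a fixed neighborhood of $\{0\le y\le z,\ \xi_0\le z\le1\}$. On the event of Lemma 2(b), use Taylor's formula between $F_0$ and $F_0+Z_i$, and then the Lipschitz property and (A2) between $F_0+Z_i$ and $\tilde F_i$. This gives, for all $u$,

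$$\|q_{iu}\|\le K(\zeta_n^2+r_n)\le Kr_n,\qquad\|b_{iu}\|\le K(\zeta_n+r_n). \tag{A9}$$

The functions $b_{iu}$ and $q_{iu}$ depend only on subsample $i$.

*Step 2: terms containing $g_G$.* With high probability, simultaneously for $g,g'\in\mathcal N$, $u\in U$ and $i=1,2$, each of
$$|(\mathbb P_n-P)(gg')|,\qquad|\mathbb P_n(\varepsilon g)|,\qquad|(\mathbb P_n-P)(gb_{iu})|,\qquad|P(g\,\dot a_uZ_i)|$$
is at most $Kr_n(\|g\|+r_n)$. To see this, take $x$ to be a large multiple of $nr_n^2$ and use a union bound. For the first three quantities apply (A3), conditionally on the first two subsamples. For the fourth apply Lemma 2(a) to $\ell(\phi)=P(g\,\dot a_u\phi)$, with $b=K\|g\|$. This is allowed because $mr_n^2\le1$.

The expressions inside the absolute values are linear in $g$, and the first is also linear in $g'$. Take $g$ and $g'$ to be independent copies of $g^*$ from Lemma 3 and average. Since also $|P(g_Gq_{iu})|\le Kr_n\|g_G\|$, we obtain, for all $G\in\mathcal G_n$ and $u\in U$,

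$$|(\mathbb P_n-P)g_G^2|+|\mathbb P_n(\varepsilon g_G)|+|\mathbb P_n(g_Gb_{iu})|\le Kr_n(\|g_G\|+r_n). \tag{A10}$$

*Step 3: the remaining terms.* Now take $x=4\log n$. By (A3) and (A9), with high probability, for all $u,v\in U$,
$$|\mathbb P_n(\varepsilon b_{iu})|+|(\mathbb P_n-P)(b_{1u}b_{2v})|\le K\{(\zeta_n+r_n)t_n+t_n^2\}.$$
Next,
$$P(b_{1u}b_{2v})=P(b_{1u}\,\dot a_vZ_2)+P(q_{2v}\,\dot a_uZ_1)+P(q_{1u}q_{2v}).$$
Apply Lemma 2(a) to the first term conditionally on subsample 1, and to the second conditionally on subsample 2. With high probability the three terms are bounded in absolute value, for all $u,v\in U$, by $K(\zeta_n+r_n)t_n$, $Kr_nt_n$ and $Kr_n^2$. By (A6), therefore,

$$|\mathbb P_n(\varepsilon b_{iu})|+|\mathbb P_n(b_{1u}b_{2v})|\le Kr_n^2 . \tag{A11}$$

*Step 4: conclusion.* We have $Y-\tilde A_iG=\varepsilon-g_G-\int b_{iu}\,dG(u)$. Expand (2), and integrate (A10) and (A11) against $dG$, whose mass is at most $\nu_0$. With high probability,

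$$\big|CS(G)-\mathbb P_n\varepsilon^2-\|g_G\|^2\big|\le Kr_n(\|g_G\|+r_n)\qquad(G\in\mathcal G_n). \tag{A12}$$

Obtain $G_*\in\mathcal G_n$ by moving the mass of $dG_0$ up to the next point of $U$. Condition 4(a) gives $\|a_u-a_v\|^2\le P|a_u-a_v|\le K|u-v|$, so $\|g_{G_*}\|\le Kn^{-1/2}\le Kr_n$.

Let $\delta=d(\tilde G_n,G_0)$ and consider the segment $\tilde G_n+t(G_*-\tilde G_n)$, $0\le t\le1$. Along it, the expression inside the absolute value in (A12) is a quadratic polynomial in $t$, bounded by $Kr_n(\delta+r_n)$. Its derivative at zero obeys the same bound up to a constant factor. The derivative of $\|g_G\|^2$ at zero is at most $-2\delta^2+Kr_n\delta$, and that of $CS$ is nonnegative. Hence $\delta^2\le Kr_n(\delta+r_n)$, so $\delta\le Kr_n$. The exceptional event contributes at most $K/n$ to the risk.

For $1\le s\le3/2$ we have $r_n^{-1/s}\le n^{3/8}$ and $n^{1/(s+1)}\ge n^{2/5}$. Thus $m=\lceil n^{3/8}\rceil$ satisfies (3) for large $n$. ∎

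### A·4. *Proofs of Theorems 3 and 4*

*Step 1: inequality* (4). Let $\Gamma=G_1-G_2$, $\bar G=G_1+G_2$ and $\Psi(w)=\int_{o-w}^r\Gamma(o-t)f(t)\,dt$. Since $p_0\le1$, Condition 6 gives

$$d(G_1,G_2)^2\ge\int_{\{I=1\}}\Big\{\int_l^r\Gamma(o-t)f(t)\,dt\Big\}^2dQ\ge\eta_0\int\!\!\int_{w_1}^{w_2}\Psi(w)^2dw\,d\Lambda . \tag{A13}$$

For $w_1\le w\le w_2-h$, the difference $\Psi(w+h)-\Psi(w)$ is the integral of $\Gamma$ over $[w,w+h]$ against a positive measure of mass at least $\kappa_0h$. Hence
$$|\Gamma(w)|\le\frac{|\Psi(w+h)-\Psi(w)|}{\kappa_0h}+\bar G(w+h)-\bar G(w).$$
Integrate with respect to $w$ and $\Lambda$, and bound $|\Gamma|$ by $\nu_0$ on $[w_2-h,w_2]$. This gives $d_1\le K(d/h+h)$ for $0<h\le w_2-w_1$. Optimizing over $h$ proves (4). The upper bounds of Theorem 4 follow by Jensen's inequality.

*Step 2: a cube of growth functions.* Let $F_0$ satisfy Conditions 2 and 5, and put $h=n^{-1/(2s+2)}$. Take $J\asymp1/h$ and points $u_k=u_0+2kh\in(0,\tau]$, $0\le k\le J$, to be specified below. For $\theta\in\{0,1\}^J$ define
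$$dG_\theta=\frac{\nu_0}4\delta_0+c_1h\sum_{k=0}^{J-1}\{\theta_k(\delta_{u_k}+\delta_{u_k+2h})+2(1-\theta_k)\delta_{u_k+h}\}.$$
For a small constant $c_1$, $G_\theta$ belongs to $\mathcal G$ and takes values in $[\nu_0/4,3\nu_0/4]$. Changing $\theta_k$ from 0 to 1 adds $c_1h\psi_k$ to $G_\theta$, where
$$\psi_k=1_{[u_k,u_k+h)}-1_{[u_k+h,u_k+2h)},\qquad A\psi_k=a_{u_k}-2a_{u_k+h}+a_{u_k+2h}.$$
The probabilities $\pi$ attached to the intervals $(u_k,u_{k+1})$ sum to at most 2. So (A8) gives $J^{-1}\sum_k\|A\psi_k\|^2\le K(h^{2s}+h^3)\le Kh^{2s}$.

Given $X$ with $I=1$, the variable $Y/\nu_0$ is Bernoulli with mean $AG_\theta/\nu_0\in[1/4,3/4]$. Two sample laws that differ only in $\theta_k$ therefore have Kullback–Leibler divergence at most $\mathcal K_k=Knc_1^2h^2\|A\psi_k\|^2$. The average of the $\mathcal K_k$ is at most $Kc_1^2$, which is at most $1/2$ for small $c_1$.

Give $\theta$ the uniform prior. By Pinsker's inequality, any estimate $\check\theta$ is wrong in coordinate $k$ with probability at least $\{1-(\mathcal K_k/2)^{1/2}\}/2$. Let $H(\theta,\theta')$ be the proportion of coordinates in which $\theta$ and $\theta'$ differ. For $H=H(\check\theta,\theta)$, Jensen's inequality and $H\le1$ give

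$$EH\ge1/4,\qquad EH^{1/2}\ge1/4,\qquad EH^2\ge1/16 . \tag{A14}$$

Given an estimator $\check G$, let $G_{\check\theta}$ be the member of the cube nearest to it in the loss considered. The loss of $G_{\check\theta}$ is at most twice that of $\check G$. It remains to bound distances within the cube from below.

*Step 3: any $F_0$ with $s=3/2$.* Here $h=n^{-1/5}$. Take $u_0=w_1$ and $J=\lfloor(w_2-w_1)/(2h)\rfloor$. Then
$$d_1(G_\theta,G_{\theta'})=2c_1h^2JH(\theta,\theta')\ge c\,hH(\theta,\theta').$$
By (4), $d(G_\theta,G_{\theta'})\ge c\,h^2H(\theta,\theta')^2$. With (A14), these bounds prove the lower bound of Theorem 4 and the last assertion of Theorem 3.

*Step 4: a least favorable onset distribution.* Let $s\in[1/2,3/2]$. By Condition 6, the $(l,o)$ marginal of $Q$ on $\{I=1\}$ is at least a positive multiple of Lebesgue measure on some square $[l_0,l_0+\gamma]\times[o_0,o_0+\gamma]$ with $\gamma\le\mu_0/4$. Put
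$$t_0=l_0+2\gamma,\qquad u_0=o_0-t_0,\qquad J=\lfloor\gamma/(48h)\rfloor .$$
Condition 1 ensures that $u_0>0$, $u_J\le\tau$ and $[t_0,t_0+\gamma]\subset[0,1]$.

Let $N$ be the largest power of two not exceeding $\min\{h^{1-2s},\gamma/(16h)\}$. There are sequences $x,y\in\{-1,1\}^N$ with

$$\Big|\sum_jx_jz^j\Big|^2+\Big|\sum_jy_jz^j\Big|^2=2N\qquad(z\in\mathbb C,\ |z|=1). \tag{A15}$$

Indeed, start from $x=y=(1)$, repeatedly replace the pair by the concatenations $(x,y)$ and $(x,-y)$, and use the parallelogram law.

Let $z^{(0)},\dots,z^{(3)}$ be the zero–one sequences $(1+x)/2$, $(1-x)/2$, $(1+y)/2$ and $(1-y)/2$. Let $\mathcal T$ be the union of the $2N$ disjoint intervals of length $h$ with left endpoints
$$t_0+\frac{p\gamma}8+\frac{j\gamma}{16N}\qquad(0\le p\le3,\ 0\le j<N,\ z_j^{(p)}=1).$$
Put $\alpha=c_2(h^{2s-1}/N)^{1/2}$ and $f_1=(\alpha/h)1_{\mathcal T}$. Define $F_0(0)=1/4$ and $f=1/4+f_1$ on $[0,1]$, and place the remaining mass after 1.

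We check Conditions 2 and 5 for a small constant $c_2$. The mass of $f_1$ is $2N\alpha\le2c_2\le1/4$, so $F_0(1)\le3/4$. The constant part of $f$ satisfies the smoothness inequalities with $1/2$ in place of $B_0$, so it suffices to show the same for $f_1$. Let $0<v\le1$.

If $s\le1$, then $N\asymp h^{1-2s}$ and $\alpha\le Kc_2h^{2s-1}$. Thus
$$\int_t^{t+v}f_1\le K\alpha\{\min(1,v/h)+Nv\}\le Kc_2v^{2s-1}.$$
The left side has integral over $t$ at most $2c_2v$, so its square has integral at most $Kc_2^2v^{2s}$.

If $s>1$, then $N\asymp1/h$, so $f_1\le Kc_2$. Also
$$\int\{f_1(t+v)-f_1(t)\}^2dt\le4N(\alpha/h)^2\min(v,h)\le4c_2^2v^{2s-2}.$$
Both conditions therefore hold.

*Step 5: separation of the cube.* Let $\Gamma=G_\theta-G_{\theta'}$. It has integral zero and is supported in $[u_0,u_0+\gamma/16]$. For $(l,o)$ in the square, $t\mapsto\Gamma(o-t)$ is supported in $(l,l+\mu_0)\subset(l,r]$. Hence
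$$\int_l^r\Gamma(o-t)f(t)\,dt=(\alpha/h)(\Gamma*1_{\mathcal T})(o).$$
This convolution is supported in $[o_0,o_0+\gamma]$. The first inequality in (A13) gives
$$d(G_\theta,G_{\theta'})^2\ge c\,(\alpha/h)^2\int_{\mathbb R}(\Gamma*1_{\mathcal T})^2 .$$

Let $\varphi=\Gamma*1_{[0,h)}$, which is supported in an interval of length $(2J+1)h\le\gamma/16$. For a sequence $z$, put $\varphi_z(t)=\sum_jz_j\varphi\{t-j\gamma/(16N)\}$. The function $\Gamma*1_{\mathcal T}$ is a sum of translates of the four functions $\varphi_{z^{(p)}}$, and these translates have disjoint supports. By the parallelogram law, Plancherel's theorem and (A15),
$$\int(\Gamma*1_{\mathcal T})^2=\sum_{p=0}^3\int\varphi_{z^{(p)}}^2\ge\frac12\int(\varphi_x^2+\varphi_y^2)=N\int\varphi^2 .$$
If $\theta_k\ne\theta_k'$, then on $[u_k+h,u_k+2h]$ the function $\varphi$ runs linearly between $c_1h^2$ and $-c_1h^2$. So $\int\varphi^2\ge c_1^2h^5JH(\theta,\theta')/3$, and
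$$d(G_\theta,G_{\theta'})^2\ge c\,N\alpha^2h^2H(\theta,\theta')\ge c\,h^{2s+1}H(\theta,\theta')=c\,r_n^2H(\theta,\theta').$$
With (A14), this proves Theorem 3. ∎
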